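# A CURVILINEAR SEARCH USING RANDOM LONG STEPS THAT BEATS THE RATE $k^{-5/2}$ FOR CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a convex function with a Lipschitz continuous Hessian is minimized by moving from each iterate to a point of its Levenberg–Marquardt path $s(\mu)=-(H+\mu I)^{-1}g$, with no momentum or extrapolation. The best published exponent for the decay of the error in such an iteration is 2. In this paper, a randomized choice of $\mu$ is shown to give the rate $k^{-5/2-\delta}$, where $\delta>0$ is a small absolute constant and $k$ is the expected number of gradient and Hessian evaluations. The bound is independent of the dimension and polylogarithmic in the norm of the initial Hessian. The method needs the Lipschitz constant, a bound on the distance to a minimizer, and the target accuracy. Exact minimization along the path is shown to be limited to the rate $k^{-2}$, and steps over which the regularized Hessian grows by a bounded factor are shown to be limited to $k^{-5/2}$.

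**Key words.** convex optimization, curvilinear search, Levenberg–Marquardt, regularized Newton method, long steps, global complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction.

We consider the problem $\min_x f(x)$, where $f:\mathbb R^n\to\mathbb R$ is convex and twice differentiable and has a minimizer $x_*$. We write $g=\nabla f$ and $H=\nabla^2f$, use the $\ell_2$ norm, and assume that

$$\|H(x)-H(y)\|\le L\|x-y\|\quad\text{for all }x,y,\qquad \|x_0-x_*\|\le R. \tag{1}$$

Every step of the methods studied here has the form

$$x_+=x-(H(x)+\mu I)^{-1}g(x),\qquad \mu>0. \tag{2}$$

Dennis, Echebest, Guardarucci, Martínez, Scolnik, and Vacchino [6] made a search in $\mu$ inexpensive by keeping the model Hessian in tridiagonal form. They viewed this search as a way to find the best trust radius at each iteration. Our question is how much the choice of $\mu$ can accomplish.

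Cubic regularization [15] and gradient regularization [9], [12] are rules for $\mu$ that give an error $O(k^{-2})$ after $k$ steps. An asymptotic $o(k^{-2})$ refinement appears in [17], and larger exponents are known under stronger smoothness [8]. We know of no published exponent above 2 for (2) under (1). Accelerated methods, which are not confined to (2), attain $k^{-3}$ [7], [14] and the optimal rate $k^{-7/2}$ [3], [5], [13].

We show that (2) attains the rate $k^{-5/2-\delta}$ for an absolute constant $\delta>0$. Given $L$, $R$, and $\varepsilon$, our randomized algorithm reaches $f(x)-f(x_*)\le\varepsilon LR^3$ after an expected number of evaluations of order $\varepsilon^{-1/(5/2+\delta)}$, times a power of $\log(3+\|H(x_0)\|/(LR))$. The search may discard tentative sequences of steps, and these are included in the count. The constant $\delta$ is very small, and we do not compute it.

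The exponent $5/2$ is a natural threshold. Step (2) is a linearly implicit Euler step of duration $t=1/\mu$ for the gradient flow [11]. If $\|g\|^2$ falls by $V$ during a time $t$, the flow strays from a straight line by about $t\sqrt V$. We will see that convexity lets us follow it cheaply when $L^2t^4V\le1$, however far it travels. Splitting a time interval into $k$ parts divides this quantity by $k^5$ on average, which suggests the rate $k^{-5/2}$. Proposition 7.2 shows that steps over which the regularized Hessian remains reliable can do no better.

To pass this threshold, we interrupt the flow at a random time, take one step that is much too long, and then repair the damage. The step saves a time $h$, and its total cost is equivalent to about $(5/6+0.155)h<h$. Repeating this small gain at every scale changes the exponent. The idea of accelerating a memoryless iteration by recursively placed long steps comes from work on gradient descent by Altschuler and Parrilo [1], [2] and Grimmer, Shu, and Wang [10]. Their arguments rely on a Lipschitz constant for the gradient, which here enters only through logarithms.

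Section 2 collects facts about the flow, and §3 shows how to follow it with steps (2). The long step is analyzed in §4. Section 5 contains the full algorithm and the main theorem. Section 6 comments on implementation, and §7 proves the two lower bounds.

## 2. The path and the gradient flow.

Until Theorem 5.2, we scale the problem so that $L=R=1$. Let $S_tx$ be the solution at time $t$ of $X'=-g(X)$, $X(0)=x$, and put

$$M_t(x)=x-(H(x)+I/t)^{-1}g(x),\qquad G(x)=\|g(x)\|^2,$$

$$P_s(x)=\min_z\{G(z)+\|x-z\|^2/s^2\}.$$

Thus $P_s(x)$ is nonincreasing in $s$, and $0\le P_s(x)\le\|x-x_*\|^2/s^2$. Let $\operatorname{prox}_t(x)$ minimize $f(y)+\|y-x\|^2/(2t)$ over $y$.

The maps $S_t$ and $\operatorname{prox}_t$ are nonexpansive [4], and along the flow $G'=-2g^THg\le0$. The following estimates are of a classical type; see [4], [16].

LEMMA 2.1. *For every $x$ and $s>0$,*

$$G(S_sx)\le\frac1{s^2}\int_0^s2r\,G(S_rx)\,dr\le P_s(x). \tag{3}$$

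*If $\psi(y)=f(y)-f(x)-g(x)^T(y-x)$, then*

$$2\psi(S_tx)+\int_0^t\|g(S_rx)-g(x)\|^2dr=\int_0^t\big(G(x)-G(S_rx)\big)dr. \tag{4}$$

*For both $y=x-tg(x)$ and $y=\operatorname{prox}_t(x)$,*

$$\|y-S_tx\|^2\le t\int_0^t\big(G(x)-G(S_rx)\big)dr. \tag{5}$$

*Proof.* By convexity, the derivative of $2r(f(S_rx)-f(z))+\|S_rx-z\|^2$ is at most $-2rG(S_rx)$, and its value at $r=s$ is at least $-s^2G(z)$. This gives (3).

Identity (4) follows by differentiation. With the Cauchy–Schwarz inequality, it gives (5) for the first $y$.

The function that defines $\operatorname{prox}_t(x)$ is $1/t$-strongly convex and is at least $f(x)-tG(x)/2$. At $S_tx$ it is at most $f(x)-\frac12\int_0^tG(S_rx)\,dr$. This gives (5) for the second $y$. □

We often use the following consequence. If $\|y-y'\|\le e$, then for $r\ge0$ and $s>0$,

$$G(S_{r+s}y)\le P_s(S_ry)\le G(S_ry')+e^2/s^2. \tag{6}$$

Let $\Omega=\{x:\|x-x_0\|\le3\}$ and $K=\|H(x_0)\|+4$. On $\Omega$ we have $\|H\|\le K$ and $\|g\|\le K^2$. Fix a time horizon $\bar T\ge2$ and an integer $J$ with $2^J\ge(K\bar T)^5$.

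Our algorithms are built from two *elementary moves*: an execution of Algorithm 3.1 below, and a single step $M_h$, which has duration $h$. An elementary move of duration $t$ from $x$ to $y$ has *error* $\|y-S_tx\|$. The duration $t$ and error $e$ of a succession of moves are the sums of those of its members. By nonexpansiveness, $\|y-S_tx\|\le e$. The number of evaluations of the pair $(g,H)$ is denoted by $N$.

If an elementary move is requested at a point outside $\Omega$, the actual algorithm abandons its attempt. In the analysis, we instead let that move return $S_tx$ at no cost. We show in §5 that this is unlikely to occur.

The letter $C$ denotes absolute constants.

## 3. Following the flow.

The next algorithm uses an absolute constant $C_0$, chosen large compared with all other absolute constants in Lemmas 3.1–3.3 and in the proof of Theorem 3.4.

ALGORITHM 3.1. Given $x\in\Omega$, a duration $T\le\bar T$, $p\ge4^{-J}$, and $\beta\in(0,1]$, set

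$$m=(C_0J/\beta)^{20},\qquad \sigma_0=8^{-J}m^{-5}T,\qquad d=T\sqrt p .$$

*Step 1.* Set $q=m^6(1+d^2T^2)$ and $y_0=x$.

*Step 2.* For $j=0,1,\dots$, while $\sigma_j<T-\sigma_0$, set $\tau_j=\min\{\sigma_j,T-\sigma_j\}/q$, draw $t_j$ uniformly from $[\tau_j,2\tau_j]$, and set

$$y_{j+1}=M_{t_j}(y_j),\qquad \sigma_{j+1}=\sigma_j+t_j,$$

$$r_j=g(y_{j+1})+(y_{j+1}-y_j)/t_j,\qquad \chi_j=\big(t_j\,r_j^T(H(y_{j+1})+I/t_j)^{-1}r_j\big)^{1/2}.$$

*Step 3.* If $\sum_j\chi_j\le m^{-1/20}d$, return the last point. Otherwise discard this run, double $d$, and go to Step 1.

Write $X(\sigma)=S_\sigma x$, $V=P_T(x)-G(S_Tx)$, and $\mathcal L=\log(T/\sigma_0)\le Cm^{1/20}$. Integration by parts and (3) give

$$d_*^2:=-\int_0^T\sigma^2\,dG(X(\sigma))\le T^2V.$$

A run has at most $Cq\mathcal L$ steps. Let $\Delta_j=G(X(\sigma_j))-G(X(\sigma_{j+1}))$. Since $t_j\le2\sigma_j/q$, the Cauchy–Schwarz inequality gives an absolute $C_1\ge1$ with

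$$\sum_jt_j\sqrt{\Delta_j}\le C_1d_*\sqrt{\mathcal L/q}. \tag{7}$$

Also, $\sigma_0\|g(x)\|\le m^{-5}\min\{d,1/T\}$.

LEMMA 3.1. *A run accepted in Step 3 has error at most $Cm^{-1/20}(d+d_*)$.*

*Proof.* Let $\Phi(y)=f(y)+\|y-y_j\|^2/(2t_j)$, so that $\nabla\Phi(y_{j+1})=r_j$. Within distance $1/(2t_j)$ of $y_{j+1}$ we have $\nabla^2\Phi\succeq\frac12\nabla^2\Phi(y_{j+1})$. Hence

$$u^T\nabla\Phi(y_{j+1}+u)>0\quad\text{when }2\chi_j<\|u\|\le1/(2t_j).$$

This range is nonempty because $t_j\chi_j\le dT/q\le m^{-6}$. Therefore $\|y_{j+1}-\operatorname{prox}_{t_j}(y_j)\|\le2\chi_j$.

By (5), step $j$ increases the distance to the flow by at most $2\chi_j+t_j\sqrt{\Delta_j}$. The two omitted end intervals contribute at most $2\sigma_0\|g(x)\|$. Now use (7). □

Next we show that a run with $d\ge d_*$ is usually accepted. For such a run put $\rho=8C_1d\sqrt{\mathcal L/q}$. Then

$$T\rho\le m^{-2},\qquad \sigma_0\|g(x)\|\le\rho/m. \tag{8}$$

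Let $v_j$ be the decrease of $G(X)$ over the window $W_j=[\sigma_j-m\tau_j,\sigma_j+m\tau_j]\subset[0,T]$, and put

$$a_j=m^2\tau_jv_j,\qquad \alpha_j=a_j^{1/3}+m\rho,\qquad \nu_j=\tau_j(a_j+\alpha_j\rho^2).$$

No time belongs to more than $Cm$ windows, so $\sum\tau_ja_j\le Cm^3d^2/q^2$. Since $v_j\le4d^2/\sigma_j^2$, we also have $\sum\tau_ja_j^{1/3}\le C(m^2d^2T^2/q)^{1/3}$. Thus

$$\sum_j\tau_j\alpha_j\le2/m,\qquad \sum_j\nu_j\le3\rho^2/m. \tag{9}$$

We write $f[y;u]=f(y+u)+f(y-u)-2f(y)$.

LEMMA 3.2. *Fix $j$ and omit it from the notation. Let $Y$ be the affine function of time that agrees with $X$ at the ends of $W$, and let $w=Y'$. Let $\mathcal T$ be the set of points within $m\rho$ of $Y([\sigma-5\tau,\sigma+5\tau])$. Then $f[Y(\sigma);4\tau w]\le2a$. Moreover, for $y,y'\in\mathcal T$ and $|r-\sigma|\le5\tau$,*

$$H(y')\preceq(1+C/m)H(y)+C\alpha I, \tag{10}$$

$$(X(r)-Y(r))^T(H(y)+I/\tau)(X(r)-Y(r))\le Ca. \tag{11}$$

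*Proof.* Apply (4) from the left end of $W$. It gives a convex $\psi\ge0$, differing from $f$ by an affine function, with $\psi(X)\le a$ on $W$. By convexity $\psi(Y)\le a$ on $W$, which proves the first assertion. Since $w$ is the mean of $X'$, (4) also gives $\int_W\|X'-w\|^2\le2m\tau v$. Hence $\|X-Y\|^2\le4\tau a\le\rho^2$ on $W$.

First let $y,y'$ lie on the central segment of $\mathcal T$. Write $y'=(1-\iota)y+\iota y''$, where $y''$ is an end of $Y(W)$ and $0\le\iota\le C/m$. Convexity gives

$$\psi(y'\pm(1-\iota)u)\le(1-\iota)\psi(y\pm u)+\iota\psi(y''),$$

and so $f[y';(1-\iota)u]\le(1-\iota)f[y;u]+2a$. Now use $|f[y;u]-u^TH(y)u|\le\|u\|^3/3$ with $\|u\|=a^{1/3}$, or let $u\to0$ if $a=0$. This proves (10) on the segment, and (1) extends it to $\mathcal T$.

The second difference of $f$ with end points $X(r)$ and $Y(r)$ is at most $2a$. Together with (10), $\tau\alpha\le2/m$, and $\|X-Y\|^2\le4\tau a$, this gives (11). □

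Put $\zeta_j=y_j-X(\sigma_j)$, $\|u\|_j^2=u^TH(y_j)u$, and

$$F_j=\tau_j\|\zeta_j\|_j^2,\qquad Z_j=\tau_j\max_{0\le t\le2\tau_j}\|X(\sigma_j+t)-X(\sigma_j)\|_j^2 .$$

The number $Z_j$ measures how much the Hessian at $y_j$ can deflect the next step. The random choice of $t_j$ keeps $Z_{j+1}$ small.

LEMMA 3.3. *If $\|\zeta_j\|\le\rho$ and $F_j+Z_j\le4\rho^2$, then $y_j,y_{j+1}\in\mathcal T$ and*

$$\chi_j^2\le C\Big(Z_j+\nu_j+\frac{F_j}m\Big),\qquad \mathbb E\,Z_{j+1}\le C\Big(\sqrt m\,\nu_j+\frac{F_j+Z_j}{\sqrt m}\Big),$$

*where the expectation is over $t_j$.*

*Proof.* Omit $j$, so that $y=y_j\in\mathcal T$. Put $H=H(y)$, $B=H+I/\tau$, $|u|^2=u^TBu$, and $|u|_*^2=u^TB^{-1}u$. By (9) and (10), for $y',y''\in\mathcal T$,

$$\pm(H(y')-H(y''))\preceq C(H/m+\alpha I)\preceq (C/m)B. \tag{12}$$

By (5) and (11), $\tau\|g(X(\sigma))+w\|\le C\sqrt{\tau a}$ and $\tau^3w^THw\le C(Z+\tau a)$. Also $\|g(y)-g(X(\sigma))-H\zeta\|\le\rho^2$. Therefore

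$$\gamma^2:=|g(y)+w|_*^2+\tau^2|Hw|_*^2\le C(F+Z+\nu)/\tau. \tag{13}$$

The path is $y(t):=M_t(y)=y+tw+b(t)$, where $b(t)=-(H+I/t)^{-1}(g(y)+w+tHw)$. Diagonalizing $H$ shows that

$$|b|+\tau|b'|+\tau^2|b''|\le C\gamma\quad\text{on }[\tau,2\tau].$$

In particular $\|b\|\le C\rho$, so every point used below lies in $\mathcal T$.

We first transfer the bound on curvature from the chord to the parallel line through $y$. Let $u=4\tau w$, $\bar y=Y(\sigma)$, and $z=y-\bar y$. Then

$$f[\bar y+z;u]+f[\bar y-z;u]-2f[\bar y;u]=f[\bar y+u;z]+f[\bar y-u;z]-2f[\bar y;z].$$

Since $f[\bar y-z;u]\ge0$, Lemma 3.2 and the first inequality of (12) give

$$a':=f[y;4\tau w]\le C(\nu+F/m)/\tau. \tag{14}$$

We have $\int_0^{3\tau}w^TH(y+rw)w\,dr\le a'/\tau$, and all Hessians on $\mathcal T$ are at most $2B$. Hence

$$|g(y+rw)-g(y+r'w)|_*^2\le6a'\qquad(0\le r,r'\le3\tau). \tag{15}$$

It follows that $\xi(t):=g(y(t))-g(y)-Hb(t)$ satisfies $|\xi|_*\le C(\sqrt{a'}+\gamma/m)$. The residual in Step 2 is $\xi(t)-tHw$, and this proves the bound on $\chi$.

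Now let $H_t=H(y(t))$. We have $\frac d{dt}w^Tg(y(t))=w^TH_tw+b'^TH_tw$ and $H_tw=\xi'-(H_t-H)b'$. Integration by parts yields

$$\int_\tau^{2\tau}w^TH_tw\,dt=\Big[w^Tg(y(t))-b'^T\xi\Big]_\tau^{2\tau}+\int_\tau^{2\tau}\big(b''^T\xi+b'^T(H_t-H)b'\big)dt .$$

The terms containing $b'$ or $b''$ are at most $C(\gamma\sqrt{a'}+\gamma^2/m)/\tau$. For the remaining term, convexity gives

$$\tau w^Tg(y(2\tau))\le f(y+3\tau w+b(2\tau))-f(y+2\tau w+b(2\tau)),$$

$$\tau w^Tg(y(\tau))\ge f(y+\tau w+b(\tau))-f(y+b(\tau)).$$

By Taylor's formula, (12), and (15), deleting $b$ from the right-hand sides changes them by at most $C(\gamma\sqrt{a'}+\gamma^2/m)$. After the deletion they differ by at most $a'$. Thus

$$\mathbb E[\tau^2w^TH_tw]\le C(a'+\gamma\sqrt{a'}+\gamma^2/m)\le C(\sqrt m\,a'+\gamma^2/\sqrt m).$$

By (11), $Z_{j+1}\le C\tau(\tau^2w^TH_tw+a)$. The result follows from (13) and (14). □

THEOREM 3.4. *There is an absolute constant $A\ge1$ such that Algorithm 3.1 satisfies*

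$$\mathbb E e^2\le\tfrac14\beta^2T^2(V+p),\qquad \mathbb EN\le(J/\beta)^A\big(1+T^4(V+p)\big).$$

*Proof.* Consider a run with $d\ge d_*$. If $\|\zeta_j\|\le\rho$, the definition of the step and (5) give

$$(I+t_jH(y_j))\zeta_{j+1}=\zeta_j+\phi_j-t_jH(y_j)\big(X(\sigma_{j+1})-X(\sigma_j)\big),$$

with $\|\phi_j\|\le t_j\sqrt{\Delta_j}+t_j\rho^2$. By (7) and (8), these bounds add up to at most $\rho/4$. Taking the inner product with $2\zeta_{j+1}$ gives

$$\|\zeta_{j+1}\|^2+t_j\|\zeta_{j+1}\|_j^2\le\|\zeta_j+\phi_j\|^2+2Z_j. \tag{16}$$

Call $j$ *good* if $\sum_{i\le j}Z_i\le m^{-1/4}\rho^2$. By (8) and $\tau_0\|H(x)\|\le1$, we have $\|\zeta_0\|\le\rho/m$ and $F_0+Z_0\le C\rho^2/m^2$. Induction with (16) shows that for every good $j$,

$$\Big(\|\zeta_{j+1}\|^2+\sum_{i\le j}t_i\|\zeta_{i+1}\|_i^2\Big)^{1/2}\le\|\zeta_0\|+\sum_{i\le j}\|\phi_i\|+\Big(2\sum_{i\le j}Z_i\Big)^{1/2}\le\rho .$$

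In the same induction, (10) gives $F_{j+1}\le2t_j\|\zeta_{j+1}\|_j^2+C\nu_j$, and hence $\sum_{i\le j+1}F_i\le3\rho^2$. So Lemma 3.3 applies at every good index, and

$$\mathbb E\sum_{j\text{ good}}Z_{j+1}\le C\rho^2/\sqrt m .$$

By Markov's inequality, all indices are good with probability at least $7/8$. In that event $\sum\chi_j^2\le Cm^{-1/4}\rho^2$. Then $\sum\chi_j\le C\mathcal Lm^{-1/8}d\le m^{-1/20}d$, and the run is accepted.

The final value of $d$ therefore satisfies $\mathbb Ed^2\le CT^2(V+p)$, and Lemma 3.1 gives the first assertion. Since $d_*\le TK^2$, the expected number of runs is at most $CJ$. Hence $\mathbb EN\le Cm^7(J+T^4(V+p))$. Since $J\ge2$, a large $A$ absorbs the constants. □

## 4. The long step.

In §5 we define a recursive procedure $\operatorname{Track}(x,T,p,\beta)$ of duration $T$, for $T\le\bar T$, $p\ge4^{-J}$, and $0<\beta\le\beta_0$. The parameter $p$ is a price for evaluations, and $\beta$ is a relative accuracy. We will prove that its output $y$ satisfies

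$$\mathbb E\Big[P_{\beta T}(y)+\frac{p\beta^A}{\Lambda}N+\frac{e^2}{(\beta T)^2}\Big]\le P_{\kappa T}(x)+p\big(1+(pT^4)^\omega\big), \tag{17}$$

where $\Lambda$ is bounded by a power of $J$. The value $\omega=1/4$ corresponds to the rate $k^{-5/2}$. Our goal is $\omega<1/4$.

We choose small absolute constants $\eta,\theta,\kappa,\beta_0$ in this order. The constants $C$ do not depend on them. In this section, the constants $C_*$ may depend on $\eta,\theta,\kappa$, but not on $\beta_0$. We assume $J\ge A$.

Fix $p\ge2^{-J}$ and $\beta\le\beta_0$, and put

$$\lambda=1+0.63\eta^2,\qquad \Pi=\lambda p\beta^A/\Lambda .$$

A *call* with duration $t$, weight $w$, and factor $\vartheta$ is an execution of $\operatorname{Track}(\cdot,t,\lambda p\vartheta^{-A}/w,\vartheta\beta)$. The weight and factor are 1 unless stated otherwise. In this section we assume that every call satisfies (17). Multiplied by $w$, this says

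$$\mathbb E\Big[wP_{\vartheta\beta t}(y)+\Pi N+\frac{we^2}{(\vartheta\beta t)^2}\Big]\le wP_{\kappa t}(x)+c, \tag{18}$$

where the *charge* of the call is

$$c=\lambda p\vartheta^{-A}+(\lambda p\vartheta^{-A})^{1+\omega}(t^4/w)^\omega. \tag{19}$$

The *length* of the call is $\vartheta^{-5A/4}w^{-1/4}t$. At $\omega=1/4$, the second term of (19) is $(\lambda p)^{5/4}$ times the length.

We first repair a point that is merely close to a point with a moderate gradient.

ALGORITHM 4.1 (recovery at scale $s$). Let $r_0<\dots<r_k=(1+\eta)s$ be a geometric progression, and let $r_{k+1}=(1+2\eta)s$.

*Step 1.* Make a call with duration $r_0$, weight $w_0=\eta(\kappa r_0/s)^2$, and factor $\eta\kappa$.

*Step 2.* For $i=0,\dots,k$, make a call with duration $r_{i+1}-r_i$ and weight $w_{i+1}=w_0+(1-w_0)(r_i/r_k)^2$.

The first call has length $C_*\sqrt{r_0s}$, and we fix $r_0/s$ so that this is at most $\eta s$. We then fix $k$ so large that the ratio $1+\iota$ of the progression satisfies $\iota\le\eta$ and $k\iota^2\le\eta$.

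LEMMA 4.1. *The calls of Algorithm 4.1 have total length at most $(2+6\eta)s$. If $c$ is their total charge, then*

$$\mathbb E\big[P_{\beta s}(y)+\Pi N+e^2/(\beta s)^2\big]\le P_s(x)+c.$$

*Proof.* Since $w_{i+1}\ge(r_i/r_k)^2$, the total length is at most

$$2\eta s+\sqrt{1+\iota}\int_0^{r_k}(r/r_k)^{-1/2}dr\le(2+6\eta)s.$$

The sum of $(\vartheta t)^2/w$ over the calls is at most $\eta s^2+k\iota^2r_k^2+\eta^2s^2\le s^2/2$. By the Cauchy–Schwarz inequality, the error terms in (18) therefore add up to at least $2e^2/(\beta s)^2$.

Let $s_*$ be $\kappa$ times the shortest duration. For small $\beta_0$ we have $\beta s\le s_*$. Let $y_i$ be the point reached at time $r_i$. Adding the inequalities (18), and noting that $w_{k+1}=1$, we obtain

$$\mathbb E\Big[P_{\beta s}(y)+\Pi N+\frac{2e^2}{(\beta s)^2}\Big]\le w_0P_{\kappa r_0}(x)+\sum_{i=0}^k(w_{i+1}-w_i)\mathbb EP_{s_*}(y_i)+c .$$

Now $P_{s_*}(y_i)\le G(S_{r_i}x)+e^2/s_*^2$. By (3) and the monotonicity of $G$ along the flow, the sum is at most $(1-w_0)P_{r_k}(x)+\mathbb Ee^2/s_*^2$. Finally, $w_0P_{\kappa r_0}+(1-w_0)P_{r_k}\le P_s$, because $\eta+(1+\eta)^{-2}\le1$. □

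A long step must start at a point where the gradient is accurate and the curvature along it is typical of the flow. We reach such a point by a random bisection in time.

ALGORITHM 4.2 (preparation at scale $h$). Set $y_0=x$ and $\ell_0=\theta h$, and define

$$\eta_j=\frac{\eta}{(j+1)^2},\qquad \rho_j=\eta_j\ell_j,\qquad \ell_{j+1}=\frac{\ell_j}2-2\rho_j,\qquad w_j=\frac{\ell_0}{(j+1)^2\ell_j}.$$

For $j=0,\dots,J-1$, choose $t_j\in\{\rho_j,\ell_j/2\}$ by a fair coin. Obtain $y_{j+1}$ from $y_j$ by a call with duration $t_j$, weight $w_j$, and factor $\eta_j^2$.

We have $2^{-j-1}\le\ell_j/\ell_0\le2^{-j}$. We assign to call $j$ the length and the charge $c_j$ of its longer alternative. We fix $\theta\le\eta$ so small that these lengths, summed over all $j\ge0$, total at most $\eta h$.

LEMMA 4.2. *Let $c=\sum_{j<J}c_j$ and $V_0=P_{\kappa\rho_0}(x)-G(S_{\ell_0}x)$. There is a point $z=S_ry_J$, with $0\le r\le\ell_J$ and $r+\sum t_j\le\ell_0$, such that*

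$$\mathbb E[\Pi N+e^2/(\beta h)^2]\le C(V_0+c), \tag{20}$$

$$\mathbb EG(z)\le P_{\kappa\rho_0}(x)+C(V_0+c), \tag{21}$$

$$\mathbb E[2h\,g(z)^TH(z)g(z)]\le(1+C\eta)V_0/\theta+Cc. \tag{22}$$

*Proof.* Put $V_j=P_{\kappa\rho_j}(y_j)-G(S_{\ell_j}y_j)$. By (3), $V_j$ bounds the decrease of $G(S_ry_j)$ over $[\rho_j,\ell_j]$. If $e_j$ is the error of call $j$, then (6) gives

$$P_{\kappa\rho_{j+1}}(y_{j+1})\le G(S_{t_j}y_j)+e_j^2/(\kappa\rho_{j+1})^2, \tag{23}$$

$$G(S_{\ell_{j+1}}y_{j+1})\ge G(S_{t_j+\ell_{j+1}+\rho_j}y_j)-e_j^2/\rho_j^2. \tag{24}$$

The two possible intervals $[t_j,t_j+\ell_{j+1}+\rho_j]$ lie in $[\rho_j,\ell_j]$ and have disjoint interiors. Hence

$$\mathbb EV_{j+1}\le\tfrac12\mathbb EV_j+2u_j,\qquad u_j:=\mathbb Ee_j^2/(\kappa\rho_{j+1})^2 .$$

By (3) and (24), the output potential in (18) is at least $G(S_{\ell_j}y_j)-e_j^2/\rho_j^2$. Thus

$$\mathbb E\big[\Pi N_j+w_je_j^2/(\eta_j\beta\rho_j)^2\big]\le w_j\mathbb EV_j+c_j. \tag{25}$$

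For small $\beta_0$, this gives $u_j\le\theta\eta_j(\mathbb EV_j+c_j/w_j)$. The numbers $I_j=\ell_0\mathbb EV_j/\ell_j$ therefore satisfy $I_{j+1}\le(1+C\eta_j)I_j+C\theta c_j$, and so

$$I_j\le(1+C\eta)V_0+C\theta c. \tag{26}$$

It follows that $\sum w_j\mathbb EV_j$ and $\sum u_j$ are at most $C(V_0+c)$. Since $\sum(\eta_j\rho_j)^2/w_j\le h^2$, summing (25) proves (20).

Choose $r\in[\rho_J,\ell_J]$ to minimize $g^THg$ at $z=S_ry_J$. Then $G(z)\le P_{\kappa\rho_J}(y_J)$, so (21) follows from (3) and (23). Also $2g(z)^TH(z)g(z)\le V_J/(\ell_J-\rho_J)$, so (22) follows from (26). The bound on the total time follows from $t_j+\ell_{j+1}\le\ell_j$. □

ALGORITHM 4.3 (cycle at scale $h$). Let $D=\eta^{-2}+\eta^{-1}+5$. Draw $\sigma=1+U_1+U_2$, with $U_1,U_2$ independent and uniform on $[0,\eta^{-2}]$ and $[0,\eta^{-1}]$.

*Step 1.* From $x$, make a call of duration $\sigma h$, reaching $x^1$.

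*Step 2.* Apply Algorithm 4.2 at scale $h$, reaching $x^2$.

*Step 3.* Take the long step $x^3=M_h(x^2)$.

*Step 4.* Apply Algorithm 4.1 at scale $5h/6$.

*Step 5.* Make a call that brings the total duration to $Dh$, reaching $y$.

The last call has duration at least $h$. Let $e_i$ and $c^i$ be the error and the charge of Step $i$. By Lemma 4.1, the total length of the calls in Steps 1, 4, and 5 is at most

$$\big(D-1-\tfrac56+(2+6\eta)\tfrac56\big)h=\big(D-\tfrac16+5\eta\big)h. \tag{27}$$

The next lemma shows that this saving costs only the factor $\lambda$.

LEMMA 4.3. *If $p\ge\bar T^{-4}$ and $Dh\le\bar T$, then*

$$\mathbb E\Big[\lambda P_{\kappa h}(y)+\Pi N+\frac{\eta e^2}{5h^2}\Big]\le\lambda P_{\kappa h}(x)+\mathbb E(c^1+c^4+c^5)+Cc^2+C_*p .$$

*Proof.* Let $\mathsf G(r)=G(S_{rh}x)$ and $W=\mathsf G(1)-\mathsf G(D-1)$. The density $\phi$ of $\sigma$ is at most $\eta^2$ and has Lipschitz constant $\eta^3$. Put $\mathcal I=-\int\phi\,\mathsf G'$, so that $0\le\mathcal I\le\eta^2W$. By Fubini's theorem, for $0\le r\le r'\le2$,

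$$\big|\mathbb E[\mathsf G(\sigma+r)-\mathsf G(\sigma+r')]-(r'-r)\mathcal I\big|\le2(r'-r)\eta^3W. \tag{28}$$

Let $Q=\mathbb E(e_1^2+e_2^2+e_4^2+e_5^2)/h^2$. We write $\mathcal R$ for any quantity bounded by

$$C(\eta^3W+c^2)+C_*(Q+p).$$

All the errors have finite second moments. This follows step by step from $P_s(u)\le\|u-x_*\|^2/s^2$, (18), Lemmas 4.1 and 4.2, and (31) below.

Apply Lemma 4.2 at $x^1$. By (6),

$$V_0\le\mathsf G(\sigma)-\mathsf G(\sigma+(1+\eta)\theta)+C_*e_1^2/h^2 .$$

So (28) gives $\mathbb EV_0/\theta\le\mathcal I+\mathcal R$ and $\mathbb EV_0\le\mathcal R$. By (21) and (22),

$$\mathbb EG(z)\le\mathbb E\mathsf G(\sigma)+\mathcal R,\qquad \mathbb E[h\,g(z)^TH(z)g(z)]\le\tfrac12\mathcal I+\mathcal R. \tag{29}$$

Again by (6), $G(S_{rh}z)\ge\mathsf G(\sigma+r+2\eta)-C_*(e_1+e_2)^2/h^2$. Hence (5), (28), and (29) give

$$\mathbb E\|z-hg(z)-S_hz\|^2/h^2\le\tfrac12\mathcal I+\mathcal R. \tag{30}$$

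Since $(u/(1+u))^2\le u/4$ for $u\ge0$, diagonalization and (29) give

$$\mathbb E\|M_h(z)-z+hg(z)\|^2/h^2\le\tfrac14\mathbb E[h\,g(z)^TH(z)g(z)]\le\tfrac18\mathcal I+\mathcal R .$$

If $x^2\notin\Omega$, then $e_3=0$ by our convention. Otherwise $\Delta:=\|x^2-z\|\le2^{-J}hK^2$. Then (1) and the resolvent identity give

$$\|M_h(x^2)-M_h(z)\|+\|S_hx^2-S_hz\|\le2\Delta+\tfrac12h\Delta^2+h^2K^2\Delta\le h\sqrt p .$$

In both cases,

$$e_3\le\|z-hg(z)-S_hz\|+\|M_h(z)-z+hg(z)\|+h\sqrt p. \tag{31}$$

Using $(a+b+c)^2\le(1+\eta)(\frac32a^2+3b^2)+C_*c^2$, we find

$$\mathbb Ee_3^2/h^2\le\tfrac98\mathcal I+\mathcal R. \tag{32}$$

We now compare the potentials on the two sides of the long step. By (3) and (6),

$$P_{5h/6}(x^3)\le G(S_hx^2)+\frac{36e_3^2}{25h^2}\le\mathsf G(\sigma+1-\eta)+\frac{36e_3^2}{25h^2}+C_*\frac{(e_1+e_2)^2}{h^2},$$

$$P_{\eta h}(x^1)\ge\mathsf G(\sigma+2\eta)-C_*e_1^2/h^2 .$$

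Since $\frac{36}{25}\cdot\frac98-1=0.62$, (28) and (32) yield

$$\mathbb E[P_{5h/6}(x^3)-P_{\eta h}(x^1)]\le0.62\,\mathcal I+\mathcal R\le0.62\,\eta^2W+\mathcal R .$$

Let $\Theta=P_{\kappa h}(x)-\mathbb EP_{\kappa h}(y)$, and take $\beta_0D\le\kappa\le\eta$. Add (18) for Steps 1 and 5, (20) for Step 2, Lemma 4.1 for Step 4, and $\eta$ times (32). The evaluation in Step 3 costs $\Pi\le2p$. We obtain

$$-\Theta+\Pi\mathbb EN+\frac Q{(\beta D)^2}+\frac{\eta\,\mathbb Ee_3^2}{h^2}\le0.62\,\eta^2W+\mathbb E(c^1+c^4+c^5)+\mathcal R. \tag{33}$$

It remains to pay for $W$. We have $\mathsf G(1)\le P_{\kappa h}(x)$. More than time $h$ elapses after Step 3, so two applications of (6) give

$$P_{\kappa h}(y)\le\mathsf G(D-1)+\frac{(e_1+e_2+e_3)^2}{h^2}+\frac{(e_4+e_5)^2}{(\kappa h)^2}.$$

Thus $W\le\Theta+3\eta^2W+\mathcal R$. Add $0.63\eta^2$ times this inequality to (33):

$$-\lambda\Theta+\Pi\mathbb EN+\frac Q{(\beta D)^2}+\frac{\eta\,\mathbb Ee_3^2}{h^2}+0.01\,\eta^2W\le\mathbb E(c^1+c^4+c^5)+\mathcal R .$$

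For small $\eta$, the term $0.01\eta^2W$ absorbs $C\eta^3W$. For small $\beta_0$, we have $(\beta D)^{-2}\ge C_*+\eta$. Since $e^2\le5\sum e_i^2$, the lemma follows. □

## 5. The general algorithm: Global complexity.

We need a large absolute integer $k_0$, and a threshold $\xi_0=J^{A'}$ with a large absolute constant $A'$. Put $\Lambda=4J^A\xi_0$. From now on, $C_*$ may depend on all the absolute constants chosen earlier.

ALGORITHM 5.1 ($\operatorname{Track}(x,T,p,\beta)$). If $pT^4\le\xi_0$, use Algorithm 3.1. Otherwise set $h=2^{-k_0}\kappa T$ and proceed as follows.

*Step 1.* Apply Algorithm 4.1 at scale $\kappa T$.

*Step 2.* Make calls of durations $\kappa T/2,\ \kappa T/4,\dots,h$.

*Step 3.* While at least $(D+1)h$ of the time $T$ remains, do the following. If $\beta>\beta_0/2$, apply Algorithm 4.3 at scale $h$. Otherwise make a call of duration $Dh$ with factor 2.

*Step 4.* Make one call for the remaining time.

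LEMMA 5.1. *The constants can be chosen so that Algorithm 5.1 satisfies (17) with an absolute $\omega<1/4$.*

*Proof.* Put $\xi=pT^4$, and suppose first that $\xi\le\xi_0$. If $x\notin\Omega$, then (17) follows from (3). Otherwise use Theorem 3.4 and $P_{\beta T}(y)\le G(S_Tx)+e^2/(\beta T)^2$. The left side of (17) is then at most

$$G(S_Tx)+\tfrac12(V+p)+\tfrac14(V+2p)\le P_{\kappa T}(x)+p .$$

Now let $\xi>\xi_0$, so that $p\ge\bar T^{-4}\ge2^{-J}$. Take $k_0$ large enough that $(D+1)h\le\kappa T$. Every call has price at least $4^{-J}$ and accuracy parameter at most $\beta_0$. Its duration and its length are at most $T/2$, so its value of $\xi$ is at most $\lambda\xi/16$. The recursion is therefore finite, and by induction §4 applies.

Add Lemma 4.1, the inequalities (18) for the other calls, and the inequalities of Lemma 4.3 divided by $\lambda$. For small $\beta_0$, the scale of each output potential is at most that of the next input potential, so the potentials telescope. The coefficient of $N$ is at least $\Pi/\lambda=p\beta^A/\Lambda$.

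The error terms have the form $e_i^2/(\beta u_i)^2$. Outside Step 3, the $u_i^2$ add up to at most $3\kappa^2T^2$. Step 3 has at most $T/h$ terms, each with $u_i\le C_*h$; for a cycle this uses $\beta>\beta_0/2$. For large $k_0$ we get $\sum u_i^2\le T^2$, so the error terms total at least $e^2/(\beta T)^2$.

It remains to bound the charges. The first terms of (19), together with the terms $C_*p$, total at most $C_*J^{4A+1}p$. The second terms of (19), with their coefficients from Lemma 4.3, have expected total at most $p\xi^\omega\Sigma(\omega)$. To define $\Sigma$, we extend the sums for Algorithm 4.2 to all $j\ge0$, and we take the supremum over the possible durations and the two alternatives in Step 3.

The extended sums converge uniformly for $\omega\in[1/5,1/4]$. The other calls are bounded in number, and their values of $t/T$, $w$, and $\vartheta$ lie in fixed compact subsets of $(0,\infty)$. Thus $\Sigma$ is continuous on $[1/5,1/4]$ and is independent of $f,J,\xi$, and $\beta$. By (27),

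$$\Sigma(1/4)\le C\kappa+\max\Big\{\lambda^{1/4}\Big(1-\frac{1/6-C\eta}{D}\Big),\ \lambda^{5/4}2^{-5A/4}\Big\}.$$

We have $\lambda^{1/4}\le1+0.1575\eta^2$, and $(1/6-C\eta)/D\ge0.16\eta^2$ for small $\eta$. The maximum is therefore at most $1-0.0025\eta^2$. Taking $C\kappa\le0.001\eta^2$ gives $\Sigma(1/4)<1$.

Fix $\omega<1/4$ with $\Sigma(\omega)<1$. Then fix $A'$ so that $C_*J^{4A+1}\le(1-\Sigma(\omega))\xi_0^\omega$. The charges total at most $p\xi^\omega$, and (17) follows. □

Put $\gamma_*=2\omega/(1+\omega)$, so that $\gamma_*<2/5$. The final algorithm uses a small absolute constant $\beta_1\le\beta_0$ and a large absolute integer $C_2$.

ALGORITHM 5.2. Given $\varepsilon\in(0,1]$, set

$$\bar T=C_2/\varepsilon,\qquad J=C_2+\lceil5\log_2(K\bar T)\rceil,\qquad p=\bar T^{-2-\gamma_*}J^{-4A-1},\qquad\beta=\beta_1 .$$

Apply Algorithm 4.2 from $x_0$ at scale $\bar T$. If it returns $y\in\Omega$ with $\|g(y)\|\le\varepsilon/4$, stop. Otherwise, or if the attempt is abandoned, start again from $x_0$.

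We can now state the main result, in the original scaling.

THEOREM 5.2. *There are absolute constants $\delta>0$ and $\bar C$ with the following property. Let $f$ be convex and satisfy (1), with $L$ and $R$ known, and let $0<\varepsilon\le1$. With probability one, Algorithm 5.2 returns a point $y$ that is obtained from $x_0$ by steps of the form (2) and satisfies*

$$\|g(y)\|\le\varepsilon LR^2,\qquad f(y)-f(x_*)\le\varepsilon LR^3 .$$

*The expected number of gradient and Hessian evaluations, including those in discarded runs and attempts, is at most*

$$\bar C\,\varepsilon^{-1/(5/2+\delta)}\,\log^{\bar C}\!\Big(3+\frac{\|H(x_0)\|}{LR}\Big).$$

*Proof.* Take $L=R=1$. For large $C_2$ we have $p\ge2^{-J}$, so Lemmas 4.2 and 5.1 apply to an attempt. Since $p^{1+\omega}\bar T^{4\omega}\le\bar T^{-2}$, the total charge is at most $C_*\bar T^{-2}$. Also

$$V_0\le P_{\kappa\rho_0}(x_0)\le(\kappa\eta\theta\bar T)^{-2}.$$

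Hence (20) and (21) give

$$\mathbb Ee^2\le C_*\beta_1^2,\qquad \mathbb EG(z)\le C_*\bar T^{-2},\qquad \mathbb EN\le C_*\beta_1^{-A}\Lambda J^{4A+1}\bar T^{\gamma_*},$$

where $C_*$ is independent of $\beta_1$ and $C_2$. Choose $\beta_1$ and then $C_2$ so that, with probability at least $1/2$, both $e\le1$ and $\|g(z)\|\le\varepsilon/8$.

The flow never increases the distance to $x_*$. So in this event every elementary move starts and ends within distance 2 of $x_*$, and hence in $\Omega$. The convention of §2 is then never invoked, and the actual attempt agrees with the analyzed one. Moreover $z\in\Omega$ and $\|y-z\|\le2^{-J}\bar TK^2$, so

$$\|g(y)\|\le\varepsilon/8+2^{-J}\bar TK^3\le\varepsilon/4 .$$

An actual attempt never uses more evaluations than the analyzed one, and the expected number of attempts is at most two. The returned point satisfies $\|y-x_*\|\le4$, so $f(y)-f(x_*)\le\varepsilon$ by convexity. Finally, choose $\delta>0$ with $\gamma_*<1/(5/2+\delta)$ and absorb the powers of $\log(2/\varepsilon)$. □

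## 6. Implementation.

The algorithm evaluates $g$ and $H$ only at $x_0$ and at points produced by (2), and it needs no function values. The residual test at a point and the next step from it use two shifts of the same Hessian, so a single tridiagonal reduction, as in [6], serves both.

The durations of the long steps depend on $f$ only through $L$, $R$, and $\|H(x_0)\|$. Within an attempt, all other adaptation takes place in Step 3 of Algorithm 3.1. No decrease condition is imposed on individual steps.

The constants required by the proof are far too large for computation, and we report no numerical results.

## 7. Comparisons with other searches.

The implementation in [6] approximately minimizes $f$ along the path. We first show that exact minimization, with exact Hessians, cannot improve on the exponent 2.

PROPOSITION 7.1. *For every $k\ge1$, there is a convex function on $\mathbb R^2$ satisfying (1), with $H(x_0)=0$, for which $k$ exact minimizations along the path give*

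$$f(x_k)-f(x_*)\ge LR^3/(216k^2).$$

*Proof.* Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''(v)=2\,\big|1-|v|\big|$. Put

$$f(u,v)=-u+\tfrac13(u-4k)_+^3+\varphi(v),\qquad x_0=(0,1).$$

Then $L=2$ and $x_*=(4k+1,0)$, and we may take $R=6k$.

At $(2j,\pm1)$ with $j\le k$, the Hessian vanishes and the path is $(2j+t,\pm(1-t))$. Along it $f$ is strictly convex, with zero derivative at $t=2$. So $x_k=(2k,(-1)^k)$, and $f(x_k)-f(x_*)\ge2k$. □

Next we consider sequences that satisfy

$$H(x_{j+1})\preceq\Gamma\,(H(x_j)+\mu_jI) \tag{34}$$

for a fixed $\Gamma\ge1$. This holds whenever $L\|x_{j+1}-x_j\|\le\Gamma\mu_j$. It therefore covers cubic regularization with a parameter of order $L$, and gradient regularization with $\mu$ of order $\sqrt{L\|g\|}$.

PROPOSITION 7.2. *For every $k\ge1$ and $\Gamma\ge1$, there is a convex function satisfying (1), with $H(x_0)=0$, such that every sequence of steps (2) obeying (34) has*

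$$f(x_k)-f(x_*)\ge\frac{LR^3}{128\,\lceil8\sqrt\Gamma\,k\rceil^{5/2}} .$$

*Proof.* Let $n=\lceil8\sqrt\Gamma\,k\rceil$ and $x_0=0$, and put

$$f(y)=\sum_{i=1}^n\big(\tfrac13(y_i-i)_+^3-y_i\big).$$

Then $L=2$, the minimizer has coordinates $i+1$, and we may take $R=2n^{3/2}$.

Put $t_j=1/\mu_j$ and $\sigma_j=t_0+\dots+t_{j-1}$. Every coordinate of $x_j$ with index $i\ge\sigma_j$ equals $\sigma_j$, and the corresponding Hessian entry is zero. If $\sigma_j\le n$, the first such index is at most $\sigma_j+1$, so its Hessian entry at $x_{j+1}$ is at least $2(t_j-1)$. By (34), $2(t_j-1)\le\Gamma/t_j$, and hence $t_j\le2\sqrt\Gamma$.

By induction, $\sigma_k\le n/4$. Each coordinate with $i\ge n/2$ then contributes at least $n/4$ to the error, so $f(x_k)-f(x_*)\ge n^2/8$. □

Thus no rule for $\mu$ that keeps to (34) can match the rate of Theorem 5.2, however much it knows about $f$. The best exponent attainable by (2) is at least $5/2+\delta$, and for large $n$ the lower bound of [3] limits it to $7/2$. We do not know its exact value.
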